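# Random translations and multi-branch split cuts: polynomially many branches certify the optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A valid inequality for a mixed-integer set with $n$ integer variables may need exponentially many split sets to be derived as a multi-branch split cut. We ask whether this is typical. Fix any mixed-integer linear program with a rational matrix and objective and a bounded relaxation, and translate the relaxation by a uniformly random vector of $[0,1)^n$. We prove that, with probability at least $1-\eta$, the optimal bound (or infeasibility) follows from a single $t$-branch split cut, where $t$ is polynomial in the input size and $1/\eta$. The same then holds for most right-hand sides in any sufficiently large cube. The conclusion fails if the translation is drawn from $[0,1/5]^n$, or if the objective is chosen after the translation.

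## 1. Proving a bound with split sets

An optimal objective bound cuts off a convex part of the relaxation that contains no feasible mixed-integer point. If $t$ split sets cover that part, the bound is a *$t$-branch split cut* in the sense of Li and Richard (2008).

The known example that needs exponentially many split sets is carefully aligned with the lattice. We study what remains of this difficulty when the alignment is random.

## 2. Outline

Part I shows that, for every bounded rational program, polynomially many split sets prove the optimal bound for most translations.

- Dash, Dobbs, Günlük, Nowicki and Świrszcz (2014) studied the worst case.
  - They show that $\prod_{k\le n}(2+\lceil f(k)\rceil)$ split sets suffice, where $f$ is the flatness constant. This product is $n^{\Theta(n)}$ even with the linear flatness bound of Wang and Xue (2026).
  - They show that $3\cdot2^{n-2}$ split sets do not always suffice when $n\ge3$.
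- Basu, Cornuéjols and Molinaro (2011), and Del Pia, Wagner and Weismantel (2011), compare families of cuts on random instances with two integer variables. Here the dimension is arbitrary and the bound is exact.
- Pataki, Tural and Wong (2010), and Dey, Dubey and Molinaro (2021), obtain small branching trees for random matrices. Here the matrix and the objective are arbitrary.
- Oertel, Paat and Weismantel (2020) study sparsity and proximity for typical right-hand sides.

We know of no earlier average-case bound on the number of branches for arbitrary matrices.

Part II shows that the translation cannot be made small, and that the objective must be fixed in advance.

## 3. Introduction

Let
$$Q=\{z=(x,y)\in\mathbb R^n\times\mathbb R^l:\ Ax+Cy\ge b\}$$
be a polytope given by $m$ inequalities, and let $\omega(z)=c^Tx+d^Ty$. The entries of $A,C,c,d$ are integers of absolute value at most $U$, where $U\ge2$. The vector $b$ may be real. Logarithms are natural, and we measure size by
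$$L=m\log(mU)+\log(2+\|b\|_\infty).$$

Replacing $b$ by $b-Au$ translates $Q$ by $(-u,0)$. It is more convenient to keep $Q$ fixed and move the lattice. For $u\in\mathbb R^n$, put
$$X_u=(u+\mathbb Z^n)\times\mathbb R^l .$$
The **split sets** for $X_u$ are
$$\{(x,y):\ \gamma<\pi^T(x-u)<\gamma+1\},\qquad \pi\in\mathbb Z^n,\ \gamma\in\mathbb Z .$$

The optimal value and the region it cuts off are
$$\lambda=\min\{\omega(z):z\in Q\cap X_u\},\qquad V=\{z\in Q:\omega(z)<\lambda\}.$$
If the program is infeasible, then $\lambda=+\infty$ and $V=Q$. Let $t(u)$ be the least number of split sets that cover $V$. Thus $\omega\ge\lambda$ is a $t$-branch split cut exactly when $t\ge t(u)$.

**Question.** How large is $t(u)$ when $u$ is uniform in $[0,1)^n$?

**Conventions.** We may assume that $Q\ne\emptyset$, and hence that $n+l\le m$. Let $E$ be the affine hull of $Q$.

If $E$ does not project onto $\mathbb R^n$, then $\pi^Tx$ is constant on $Q$ for some nonzero integral $\pi$. In that case one split set contains $Q$ for almost every $u$. So we assume that $E$ projects onto $\mathbb R^n$.

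Write $s(z)=Ax+Cy-b$ for the vector of slacks. Let $I$ index the slacks that do not vanish identically on $Q$. Then $Q=\{z\in E:s_i(z)\ge0,\ i\in I\}$.

# Part I. A polynomial bound for most translations

## 4. Lattice width and approximate covers

We use the following form of the flatness theorem (Kannan and Lovász, 1988). There is a function $f(n)=O(n^2)$ such that every convex body of dimension at most $n$ that contains no lattice point has lattice width at most $f(n)$.

The first lemma adapts the basis reduction arguments of Lenstra (1983) and Lovász and Scarf (1992).

**Lemma 1.** *Let $K\subset\mathbb R^n$ be a full-dimensional compact convex set, let $u\in\mathbb R^n$, and let $0<\varepsilon\le1$. There are $O(n^4/\varepsilon)$ split sets such that every point of $K$ outside them lies in $u+\mathbb Z^n+\varepsilon(K-K)$.*

**Proof.** Let $D=K-K$. We construct integral vectors $a_1,a_2,\dots$ that form part of a basis of $\mathbb Z^n$. Let $W_j$ be the common kernel of $a_1,\dots,a_j$, with $W_0=\mathbb R^n$.

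- Stop if $j=n$, or if $D\cap W_j$ has lattice width greater than $f(n)/\varepsilon$ with respect to $\mathbb Z^n\cap W_j$.
- Otherwise, take a functional attaining this width. It is primitive on $\mathbb Z^n\cap W_j$, and we extend it to an integral vector $a_{j+1}$.
- By the Hahn–Banach theorem, some real vector $g_{j+1}$ agrees with $a_{j+1}$ on $W_j$ and satisfies $|g_{j+1}^Tx|\le f(n)/\varepsilon$ on $D$.
- The difference $a_{j+1}-g_{j+1}$ is a combination of $g_1,\dots,g_j$. Subtract integer multiples of $a_j,\dots,a_1$ from $a_{j+1}$, in that order, to bring the coefficients into $[-1/2,1/2]$. The width of $K$ along $a_{j+1}$ is then at most $nf(n)/\varepsilon$.

Suppose the construction stops at $j=k$. Take all split sets that meet $K$ and have one of the normals $a_1,\dots,a_k$. There are $O(n^2f(n)/\varepsilon)$ of them.

If $x\in K$ is not covered, then $a_j^T(x-u)\in\mathbb Z$ for all $j\le k$. Hence $x-u\in\mathbb Z^n+W_k$. By the stopping rule and flatness, $W_k=(\mathbb Z^n\cap W_k)+\varepsilon(D\cap W_k)$. ∎

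The points left uncovered are therefore close to lattice points, which may be slightly infeasible. The next two sections restrict where such lattice points can be.

## 5. Contracting the lattice

Let $\varphi:E\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with nonempty bounded domain. Put $\bar\varphi(x)=\min_y\varphi(x,y)$. Order the points of $\mathbb R^n$ by the value of $\bar\varphi$, breaking ties lexicographically.

For $0<\alpha\le1$, define
$$F_\alpha(\varphi)=\{x:\ \bar\varphi(x)<\infty\text{ and }x\text{ is the first point of }x+\alpha\mathbb Z^n\}.$$
This Borel set contains exactly one point from each coset of $\alpha\mathbb Z^n$ that meets the domain of $\bar\varphi$. In particular, its volume is at most $1$.

**Lemma 2.** *If $0<\beta\le\alpha\le1$, then*
$$F_\beta(\varphi)\subseteq F_\alpha(\varphi)\qquad\text{and}\qquad \operatorname{vol}F_\beta(\varphi)\ge(\beta/\alpha)^n\operatorname{vol}F_\alpha(\varphi).$$
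*In particular, $\operatorname{vol}\big(F_\alpha(\varphi)\setminus F_\beta(\varphi)\big)\le n(1-\beta/\alpha)$.*

**Proof.**

- Suppose that $x+\alpha v$ precedes $x$. By convexity, $x+\beta v$ also precedes $x$; in the case of a tie, $\alpha v$ and $\beta v$ have the same lexicographic sign. This proves the inclusion.
- Fix $p$ in the domain of $\bar\varphi$. The set $p+(\beta/\alpha)(F_\alpha-p)$ lies in that domain, and no two of its points are congruent modulo $\beta\mathbb Z^n$. Its volume is therefore at most that of $F_\beta$. ∎

Thus the minimizer over a random coset usually remains a minimizer when the coset is contracted slightly towards it. This plays the role that the winner and loser gaps play in Beier and Vöcking (2006) and Röglin and Vöcking (2007).

## 6. A central path on the lattice

Fix $0<\tau\le1/3$, to be chosen later, and put
$$\rho=1-\tau,\qquad H=\lceil2m\log(2/\tau)\rceil,\qquad r=\lceil\log_2(128H/\tau^2)\rceil,\qquad T=2^{r+1},\qquad\varepsilon=\frac{\tau}{4T^2}.$$

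We borrow the logarithmic barrier from interior-point methods (see Renegar, 1988), but minimize it over $X_u$. For $\delta>0$, let
$$\varphi_\delta(z)=\frac{\omega(z)}{\delta}-\sum_{i\in I}\log s_i(z)$$
on the relative interior of $Q$, and let $\varphi_\delta=+\infty$ elsewhere.

We will show that its minimizer usually has, up to the factor $T$, the largest slack in every constraint among all nearly feasible, nearly optimal lattice points. To test this we need a small family of concave rewards that works at every scale.

**Lemma 3.** *There are $r$ concave nondecreasing functions on $(0,\infty)$ with the following property. For every $s_0>0$, one of them, $\psi$, satisfies*
$$\psi(Rs_0)-\psi(s_0)\le\min\{2\log R,\ 2^{2-r}R\}\quad(R\ge1),$$
$$\psi(Rs_0)-\psi(s_0)\ge\tfrac12\quad(R\ge2^r).$$

**Proof.** For each residue $a$ modulo $r$, set
$$\psi_a(s)=\sum_{k\in\mathbb Z,\ k\equiv a}\big(\min\{2^{-k}s,1\}-\min\{2^{-k},1\}\big).$$

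- The series converges locally uniformly, and its terms are concave and nondecreasing.
- Summing a geometric series gives $s\psi_a'(s)\le2$. This yields the bound $2\log R$.
- Choose $k$ with $2^{k-r}\le s_0<2^{k-r+1}$, and take $a\equiv k$. The terms with index below $k$ are constant on $[s_0,\infty)$. Between $s_0$ and $Rs_0$, the other terms increase in total by at most $2^{1-k}Rs_0\le2^{2-r}R$.
- If $R\ge2^r$, the term with index $k$ alone increases by $1-2^{-k}s_0\ge1/2$. ∎

**Lemma 4.** *Fix $\delta>0$. Outside a set of $u\in[0,1)^n$ of measure at most $(1+64mrH)n\tau$, the following holds. If $X_u$ meets the relative interior of $Q$, then there is a point $z$ in this intersection such that every $z'\in X_u\cap E$ with*
$$s_i(z')\ge-\tfrac\tau2\,s_i(z)\quad(i\in I),\qquad\omega(z')\le\omega(z)+2H\delta\tag{1}$$
*satisfies*
$$s_i(z')\le T\,s_i(z)\quad(i\in I),\qquad\omega(z')\ge\omega(z)-H\delta.\tag{2}$$

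**Proof.** Write $\varphi=\varphi_\delta$. Consider the functions
$$g=\varphi-\theta\,\psi(s_i),$$
where $i\in I$, $\psi$ comes from Lemma 3, and $\theta\in\{\frac18,\frac28,\dots,8H\}$. There are at most $64mrH$ of them. They are convex and lower semicontinuous, and they have the same domain as $\varphi$.

*The exceptional set.*

- Delete from $F_1(\varphi)$ the points outside $F_\rho(\varphi)$. By Lemma 2, this removes volume at most $n\tau$.
- For each $g$, also delete the points $x\in F_\rho(\varphi)$ for which $x+\rho\mathbb Z^n$ meets $F_\rho(g)\setminus F_{\rho^2}(g)$. No two points of $F_\rho(\varphi)$ are congruent modulo $\rho\mathbb Z^n$, so this again removes volume at most $n\tau$.
- Call $u$ exceptional if $u+\mathbb Z^n$ contains a deleted point.

Suppose $u$ is not exceptional and $X_u$ meets the relative interior of $Q$. Let $x$ be the point of $F_1(\varphi)$ in $u+\mathbb Z^n$, and choose $z=(x,y)$ with $\varphi(z)=\bar\varphi(x)$. Put
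$$X'=\big((x+\rho\mathbb Z^n)\times\mathbb R^l\big)\cap E .$$
Then $z$ minimizes $\varphi$ on $X'$. Moreover, each $g$ has a minimizer $w$ on $X'$ whose $x$-part lies in $F_{\rho^2}(g)$. The $x$-parts of $w$ and $\tau w+\rho z$ are congruent modulo $\rho^2\mathbb Z^n$, so
$$g(w)\le g(\tau w+\rho z).\tag{3}$$

*The objective.* Let $z'$ satisfy (1), and put $z''=\tau z+\rho z'\in X'$. Then $s_i(z'')\ge\frac\tau2s_i(z)$ for all $i\in I$. Consequently
$$0\le\varphi(z'')-\varphi(z)\le\rho\,\frac{\omega(z')-\omega(z)}{\delta}+\frac H2\le3H.\tag{4}$$
Since $\rho\ge1/2$, this gives the second part of (2).

*The slacks.* Suppose that $s_i(z')>Ts_i(z)$ for some $i$. Then $s_i(z'')\ge2^rs_i(z)$. Take $\psi$ from Lemma 3 for $s_0=s_i(z)$, and define
$$g_\theta=\varphi-\theta\psi(s_i),\qquad M_\theta=g_\theta(z)-\min_{X'}g_\theta .$$

- We have $M_0=0$. Comparing $z$ with $z''$ and using (4) gives $M_{8H}\ge4H-3H>1$. Let $\theta$ be the first multiple of $1/8$ with $M_\theta>1$.
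- Let $w$ be a minimizer of $g_\theta$ on $X'$ that satisfies (3). Put
$$R=s_i(w)/s_i(z),\qquad\kappa=\psi(s_i(w))-\psi(s_i(z)).$$
- Since $\varphi(z)\le\varphi(w)$, we have $1<M_\theta\le\theta\kappa$. Hence $\kappa>1/(8H)$ and $R>1$. Lemma 3 gives
$$R>\frac{2^r}{32H}\ge\frac4{\tau^2}.\tag{5}$$
- By the choice of $\theta$, we have $1\ge M_{\theta-1/8}\ge M_\theta-\kappa/8$. Lemma 3 gives
$$M_\theta\le1+\tfrac14\log R.\tag{6}$$
- The function $g_\theta+\log s_i$ is convex, and $s_i(\tau w+\rho z)\ge\tau s_i(w)$. Therefore
$$g_\theta(\tau w+\rho z)\le\tau g_\theta(w)+\rho g_\theta(z)-\rho\log R+\log(1/\tau).$$
Together with (3) and $\rho\ge2/3$, this yields $\log R\le M_\theta+\frac32\log(1/\tau)$.

Substituting (6) gives $R\le e^{4/3}/\tau^2<4/\tau^2$, which contradicts (5). ∎

## 7. Infeasible case

For $i\in I$, let $\sigma_i=\max_Qs_i$. Choose one maximizer for each $i$, and let $p$ be their average. Then $s_i(p)\ge\sigma_i/m$. Define
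$$Q^\pm=p+(1\pm\tau)(Q-p)=\{z\in E:\ s_i(z)\ge\mp\tau s_i(p),\ i\in I\}.$$

**Lemma 5.** *Outside a set of $u$ of measure at most $2n\tau$, either $X_u$ meets $Q^-$, or $X_u$ misses $Q^+$. In the latter case $t(u)=O(n^4/\varepsilon)$.*

**Proof.**

- Let $q^\pm$ be the probability that $X_u$ meets $Q^\pm$. Let $\varphi$ be $0$ on $Q^-$ and $+\infty$ elsewhere, and put $\beta=(1-\tau)/(1+\tau)$.
- Rescaling and Lemma 2 give
$$\beta^nq^+=\operatorname{vol}F_\beta(\varphi)\le\operatorname{vol}F_1(\varphi)=q^-.$$
Thus $q^+-q^-\le1-\beta^n\le2n\tau$.
- Suppose that $X_u$ misses $Q^+$, and apply Lemma 1 to the projection of $Q$. An uncovered point of $Q$ would give a point $z'\in X_u\cap(Q+\varepsilon(Q-Q))$.
- Since $\varepsilon\le\tau/m$, this point would satisfy $s_i(z')\ge-\varepsilon\sigma_i\ge-\tau s_i(p)$ for all $i\in I$. It would then lie in $Q^+$, a contradiction. ∎

## 8. Feasible case

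Put
$$\Delta=(mU)^m,\qquad\zeta=4^{-m}\tau,\qquad\delta_0=2m^2U\Delta\,(2+\|b\|_\infty),\qquad\delta_k=2^{-k}\delta_0 .$$
By Cramer's rule, $\max_Q\omega-\min_Q\omega\le\delta_0$. Let $N$ be the first index with
$$\delta_N\le\frac{\zeta}{8TH\Delta^2}.\tag{7}$$
Then $N=O(L+\log(1/\tau))$.

Call $u$ **good** if $X_u$ meets $Q^-$ and $u$ is not exceptional in Lemma 4 for any of $\delta_0,\dots,\delta_N$. For a good $u$, let $z_k$ be the point that Lemma 4 provides for $\delta_k$. Applying (2) to an optimal solution gives
$$\lambda\le\omega(z_k)\le\lambda+H\delta_k.\tag{8}$$

Define
$$V_k=\{z\in V:\ s_i(z)\le2Ts_i(z_k)\ (i\in I),\quad\omega(z)\ge\lambda-2H\delta_k\},$$
and set $V_{-1}=V$.

**Lemma 6.** *If $u$ is good and $0\le k\le N$, then $V_{k-1}\setminus V_k$ can be covered by $O(n^4/\varepsilon)$ split sets.*

**Proof.** Consider the polytope
$$B_k=\{z\in Q:\ s_i(z)\le2T^2s_i(z_k)\ (i\in I),\quad|\omega(z)-\lambda|\le4H\delta_k\}.$$
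It contains a neighborhood of $z_k$ in $E$, so its projection to $\mathbb R^n$ is full-dimensional.

*First, $V_{k-1}\subseteq B_k$.*

- Let $k\ge1$. By (8), the point $z_{k-1}$ satisfies (1) for $z_k$ and $\delta_k$. Hence $s_i(z_{k-1})\le Ts_i(z_k)$, and the inclusion follows.
- Let $k=0$. Any $z'\in X_u\cap Q^-$ satisfies (1) for $z_0$ and $\delta_0$. Hence $\tau\sigma_i/m\le s_i(z')\le Ts_i(z_0)$. Since $T\ge m/\tau$, we obtain $B_0=Q$.

*Next, apply Lemma 1 to the projection of $B_k$.* Let $z\in V_{k-1}$ be uncovered.

- There is a point $z'\in X_u\cap(z+\varepsilon(B_k-B_k))$. It lies in $E$ and satisfies
$$|s_i(z')-s_i(z)|\le\tfrac\tau2s_i(z_k),\qquad|\omega(z')-\omega(z)|\le8\varepsilon H\delta_k\le H\delta_k.$$
- We have $s_i(z)\ge0$ and $\omega(z)<\lambda\le\omega(z_k)$. Thus $z'$ satisfies (1) for $z_k$ and $\delta_k$.
- By (2), $s_i(z)\le(T+\tau/2)s_i(z_k)$ and $\omega(z)\ge\lambda-2H\delta_k$. Hence $z\in V_k$. ∎

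**Lemma 7.** *Outside a set of measure at most $\tau$, every good $u$ has $V_N$ contained in one split set.*

**Proof.** For $x$ in the projection of $Q$, let $v(x)=\min\{\omega(x,y):(x,y)\in Q\}$. For a vertex $\mu$ of $\{\mu\in\mathbb R^m_+:C^T\mu=d\}$, put
$$\ell_\mu(x)=(c-A^T\mu)^Tx+\mu^Tb,\qquad\text{so that}\qquad\omega(z)=\ell_\mu(x)+\mu^Ts(z).$$

*Separating the linear pieces.*

- By duality, $v=\max_\mu\ell_\mu$. There are at most $2^m$ vertices. Each has a common denominator $D_\mu\le\Delta$.
- Keep only the vertices for which $\ell_\mu=v$ somewhere. Two of the remaining functions with the same gradient are identical.
- If $\ell_\mu\ne\ell_\nu$, then $D_\mu D_\nu(\ell_\mu(u)-\ell_\nu(u))$ is a nonzero integral linear form in $u$ plus a constant. It is therefore uniform modulo $1$.
- Outside a set of measure $4^m\zeta=\tau$, all these numbers are more than $\zeta$ away from $\mathbb Z$. In that case,
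$$|\ell_\mu(x)-\ell_\nu(x')|>\zeta/\Delta^2\qquad\text{whenever }\ell_\mu\ne\ell_\nu\text{ and }x,x'\in u+\mathbb Z^n.\tag{9}$$

*The last split set.* Let $x^*$ be the $x$-part of an optimal solution, and let $x_N$ be that of $z_N$. Choose $\mu$ with $\ell_\mu(x_N)=v(x_N)$.

- By (8), $0\le v(x_N)-v(x^*)\le H\delta_N$. By (7) and (9), this forces $\ell_\mu(x^*)=\lambda$.
- Also $\mu^Ts(z_N)=\omega(z_N)-v(x_N)\le H\delta_N$.
- Every $z=(x,y)\in V_N$ therefore has $0\le\mu^Ts(z)\le2TH\delta_N$. It follows that
$$\lambda>\omega(z)\ge\ell_\mu(x)\ge\lambda-4TH\delta_N>\lambda-1/D_\mu .$$

The vector $\pi=D_\mu(c-A^T\mu)$ is integral, and we have shown that $-1<\pi^T(x-x^*)<0$ on $V_N$. Since $x^*\in u+\mathbb Z^n$, these inequalities define a split set. ∎

## 9. Putting the cases together

**Theorem 8.** *Let $Q$ be a polytope and $\omega$ an objective as in Section 3, and let $0<\eta<1$. If $u$ is uniform in $[0,1)^n$, then with probability at least $1-\eta$,*
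$$t(u)\le c_0\left(\frac{nm^2L}{\eta}\right)^{7},$$
*where $c_0$ is an absolute constant.*

**Proof.** Put $\Gamma=nm^2L/\eta$ and $\tau=1/(c_1\Gamma\log^3\Gamma)$, where $c_1$ is a large absolute constant.

- The exceptional sets in Lemmas 4, 5 and 7 have total measure at most
$$(N+1)(1+64mrH)n\tau+2n\tau+\tau=O\big(\tau\,nm^2L\log^3(1/\tau)\big).$$
This is at most $\eta$ when $c_1$ is large enough.
- For every other $u$, either Lemma 5 covers $Q$, or Lemmas 6 and 7 cover $V$. Thus $t(u)=O(Nn^4/\varepsilon)$.
- We have $1/\varepsilon=O(H^2\tau^{-5})$. Hence $t(u)$ is at most $n^3\Gamma^6$ times a polylogarithmic factor in $\Gamma$.
- Finally, $n\le m\le L$ gives $n^3\le\Gamma^{3/4}$. ∎

The exponent has not been optimized.

**Corollary 9.** *Fix integral $A,C,c,d$ as above, and suppose that $Ax+Cy\ge0$ has only the zero solution. Let $\mathcal B=b^0+(0,W]^m$ with $W\ge mnU/\eta$, and compute $L$ using $\sup_{b\in\mathcal B}\|b\|_\infty$. For all but a $2\eta$ fraction of the vectors $b\in\mathcal B$, the optimal bound (or infeasibility) of*
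$$\min\{c^Tx+d^Ty:\ Ax+Cy\ge b,\ x\in\mathbb Z^n\}$$
*follows from one $t$-branch split cut with $t\le c_0(nm^2L/\eta)^7$.*

*If $l=0$ and $b^0,W$ are integral, the same holds for all but a $2\eta$ fraction of the integral vectors in $\mathcal B$.*

**Proof.** The set of right-hand sides with the stated property is Borel, since there are countably many families of split sets.

- Take $b$ uniform in $\mathcal B$ and an independent uniform $u$. By Theorem 8, the vector $b-Au$ has the property with probability at least $1-\eta$.
- The total variation distance between $b$ and $b-Au$ is at most $mnU/W\le\eta$.
- If $l=0$, replacing $b$ by $\lceil b\rceil$ preserves the integer points and can only shrink $V$. For integral $b^0$ and $W$, the vector $\lceil b\rceil$ is uniform on $\mathcal B\cap\mathbb Z^m$. ∎

# Part II. How much randomness is needed?

## 10. Small translations and late objectives

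**Theorem 10.** *For every $k\ge1$ there is a polytope with $n=4k^2+5k+2$ integer variables and $k$ continuous variables, described by $O(k^2)$ inequalities with $O(k)$-bit integer data, for which the following hold.*

1. *For one fixed objective and $u$ uniform in $[0,1/5]^n$, we have $t(u)\ge2^k$ with probability at least $1-2^{-k}$.*
2. *For $u$ uniform in $[0,1)^n$, with probability at least $1-2^{-k}$ some objective has $t(u)\ge2^k$.*

*The objectives have integer coefficients of absolute value at most $3$.*

The construction uses an idea of Dash et al. (2014): over the vertices of a cube, place planar sets that need different split directions. We describe these sets by a product linearization in the style of McCormick (1976). We then add chains of variables that shrink the effect of the translation.

## 11. How to build the polytope

Let $K=4k+4$. The integer variables are $w_1,w_2$ and $x_{ih}$, for $1\le i\le k$ and $0\le h\le K$. The continuous variables are $y_1,\dots,y_k$. Write
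$$e_{ih}=x_{ih}-2x_{i,h-1}\quad(h\ge1),\qquad\xi_i=2^{-K}x_{iK}=x_{i0}+\sum_{h=1}^K2^{-h}e_{ih}.$$

Define $Q$ by
$$-\tfrac12\le e_{ih}\le\tfrac32,\qquad0\le\xi_i\le1+2^{-K},\qquad0\le w_1\le2^k,$$
$$|y_i|\le2^k\xi_i,\qquad|y_i-w_1|\le2^k(1+2^{-K}-\xi_i),\qquad w_2=\sum_{i=1}^k2^{i-1}y_i .$$
This is a polytope of the stated size.

## 12. Why it needs many split sets

**Proof of Theorem 10.**

*Choosing the objective.*

- For almost every $u$, each $e_{ih}$ has exactly two possible values in $[-1/2,3/2]$ on $X_u$, and they differ by $1$. Call them the lower and upper digits.
- The change of variables from $(x_{ih})_h$ to $(x_{i0},e_{i1},\dots,e_{iK})$ is unimodular, so the digits can be chosen independently.
- The $2^K$ choices give $2^K$ distinct values of $\xi_i$ modulo $1$, all in $2^{-K}(u_{iK}+\mathbb Z)$. Exactly one choice therefore gives $\xi_i\equiv2^{-K}u_{iK}\pmod1$. Call its digits *preferred*.
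- Let $\omega=\sum_{i,h}\pm e_{ih}$, with a plus sign where the lower digit is preferred and a minus sign otherwise. Let $\omega_0$ be its value at the preferred digits. Every other choice of digits has $\omega\ge\omega_0+1$.
- If $u\in[0,1/5]^n$, the point $x_{ih}=u_{ih}$ has $e_{ih}\in[-2/5,1/5]$. All preferred digits are then lower digits, so $\omega$ does not depend on $u$.

*The preferred digits are infeasible.*

- With these digits, $\xi_i=\beta_i+2^{-K}u_{iK}$ for some $\beta\in\{0,1\}^k$. Put $j=\sum_i2^{i-1}\beta_i$.
- The constraints imply $|y_i-\beta_iw_1|\le2^{k-K}$. Hence $|w_2-jw_1|\le2^{2k-K}$.
- On $X_u$, this requires $u_{w_2}-ju_{w_1}$ to be within $2^{2k-K}$ of an integer.
- In both models, $u_{w_2}$ is independent of $u_{w_1}$ and has density at most $5$. The probability that the condition holds for some $j$ is at most $10\cdot2^{3k-K}<2^{-k}$.

Outside this event, $\lambda\ge\omega_0+1$.

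*Counting split sets.* For each $j\in\{0,\dots,2^k-1\}$, fix the $x_{ih}$ at the shifted lattice values with the preferred digits and the corresponding $\beta$. The set $V$ contains the segment
$$0\le w_1\le2^k,\qquad w_2=jw_1,\qquad y_i=\beta_iw_1 .$$
Suppose that fewer than $2^k$ split sets cover $V$.

- A split set with $\pi_{w_1}+j\pi_{w_2}\ne0$ covers an interval of $w_1$-length at most $1$ on segment $j$. So some split set meeting that segment has $\pi_{w_1}+j\pi_{w_2}=0$.
- For this split set, $(\pi_{w_1},\pi_{w_2})\ne0$, because the other integer variables take shifted lattice values on the segment.
- The split set therefore determines $j$. This gives $2^k$ distinct split sets, a contradiction. ∎

## 13. What remains open?

Theorem 8 is an existence statement about the number of split sets. It does not give a polynomial algorithm, and the resulting disjunction may have exponentially many terms. Two questions remain.

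- Is the expectation of $t(u)$ polynomial in the input size? The tail bound above is too weak to imply this.
- Can the bound be made polynomial in $n$ and $1/\eta$ alone?
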